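# The Price of a Monotonicity Guarantee in Gradient Training of Pi-Sigma Neural Networks with Inner-Penalty and Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*— A monotonicity theorem guarantees that no training cycle raises the error, in any order of the samples, provided the initial gradient exceeds a small threshold. We determine what this guarantee costs for pi-sigma networks with inner-penalty and momentum. The results hold for at least two summing units, an analytic activation with positive derivative, and almost every training set with more than twice as many samples as weights. Fix a regular sublevel set of the error that contains nonzero stationary points, and let $L$ be their largest Hessian eigenvalue. For the rule $1/\eta_{n+1}=1/\eta_n+\beta$, the threshold tends to zero with $\eta_0$ if $\beta>L$, and does not if $\beta<L$. Next, take any prescribed schedule that starts small, at most doubles per cycle, and has a small threshold. On an open set of initial weights near a nonzero minimizer with least Hessian eigenvalue $\mu>0$, its excess error is at least of order $n^{-2\mu/L}$. This rate is attained up to a logarithmic factor. Its exponent can be arbitrarily small, whereas $O(n^{-2})$ is available without the guarantee.**

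***Index Terms*— Monotonicity, lower bound, pi-sigma neural network, inner-penalty, momentum, learning rate**

## I. INTRODUCTION

The pi-sigma network of Shin and Ghosh [1] multiplies several affine functions of its input and applies an activation to the product. Mohamed et al. [2] train it with an inner-penalty, which charges the squared outputs of the summing units, and with a normalized momentum term. Their learning rates obey

$$\frac1{\eta_{n+1}}=\frac1{\eta_n}+\beta. \tag{1}$$

Their boundedness and convergence results rest on a monotonicity theorem, according to which the error does not increase from one cycle to the next. This approach goes back to Wu and co-authors [3,4], and was adapted to momentum in [5] and to the inner-penalty in [6]. The proof in [2] assumes bounded outputs of the summing units. It also needs an initial gradient at least of order $\sqrt{\eta_0}$, and a value of $\beta$ above a constant that grows exponentially with the number of samples.

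Later analyses of shuffled gradient methods do without monotonicity. With suitable learning rates they reach an excess error $O(n^{-2})$ at a nondegenerate minimizer [7–9]. Lower bounds such as [10–12] are proved on specially constructed problems, mostly for constant learning rates. It is also well known that a rate proportional to $1/n$ converges slowly when its constant is too small [7,13]. These works do not tell us whether the large $\beta$ in [2] is needed, or whether a better schedule could be both monotone and fast. We know of no earlier necessary condition for the monotonicity guarantee.

We answer both questions under explicit conditions, which hold for almost every sufficiently large training set when the activation is analytic with positive derivative. The critical value of $\beta$ is the largest Hessian eigenvalue $L$ over the nonzero stationary points in the training region, saddle points included. Moreover, among prescribed schedules that start small and at most double per cycle, the guarantee limits the local convergence exponent to exactly $2\mu/L$. For the lower bounds, we place the weights where one cycle must raise the error, and trace the training backward to an initial point whose gradient is not small.

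Section II describes the algorithm and defines the guarantee. Section III states the results, Section IV proves them, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Positive constants $c,C$ may change from line to line. They may depend on the network, the training set and the region $D$ below, but not on the learning rates, the orders or the initial weights.

## II. GRADIENT ALGORITHM WITH INNER-PENALTY AND MOMENTUM TERM

The training set consists of inputs $\xi^j\in\mathbb R^{p-1}\times\{-1\}$ and targets $o^j\in\mathbb R$, $1\le j\le J$. The weights are $W=(w_1,\dots,w_N)\in\mathbb R^{Np}$. For an activation $g$ and a penalty coefficient $\lambda>0$, put

$$f_j(W)=\frac12\Big(o^j-g\Big(\prod_{i=1}^N w_i\cdot\xi^j\Big)\Big)^2+\frac\lambda2\sum_{i=1}^N(w_i\cdot\xi^j)^2,\qquad E=\sum_{j=1}^J f_j .$$

We write $\nabla_i$ for the gradient in $w_i$, and $\Sigma=\sum_j\xi^j(\xi^j)^T$.

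Cycle $n$ presents the samples one at a time, in an arbitrary order $\pi_n$. Let $\operatorname{dir}u=u/\|u\|$ and $\operatorname{dir}0=0$. Starting with $\Delta w_i^0=0$, the algorithm of [2] sets $w_i^{m}=w_i^{m-1}+\Delta w_i^{m}$, where for $m=nJ+j$ and $1\le j\le J$,

$$\Delta w_i^{m}=-\eta_n\nabla_i f_{\pi_n(j)}(W^{m-1})+\eta_n^2\,\big\|\nabla_i f_{\pi_n(j)}(W^{nJ})\big\|\operatorname{dir}\Delta w_i^{m-1}. \tag{2}$$

We abbreviate $W^{nJ}$ to $W_n$.

A *schedule* is a sequence $\eta=(\eta_n)$ of positive numbers fixed before training. It may depend on the whole training set. We call it *admissible* if $\eta_{n+1}\le2\eta_n$ for all $n$. In particular, every nonincreasing schedule is admissible. Put $t_n=\sum_{k<n}\eta_k$.

Fix a sublevel set $D=\{E\le\bar E\}$, where $\bar E$ is not a critical value of $E$. Let $\Omega$ be the set of nonzero stationary points in $D$. We always assume $\Omega\neq\emptyset$. The *monotonicity threshold* of a schedule is

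$$\rho(\eta)=\sup\big\{\|\nabla E(W_0)\| : W_0\in D,\ E(W_{n+1})>E(W_n)\text{ for some }n\text{ and some orders}\big\},$$

with $\sup\emptyset=0$. Thus the error is monotone whenever $W_0\in D$ and $\|\nabla E(W_0)\|>\rho(\eta)$. Requiring monotonicity with probability one under independent uniform permutations gives the same threshold, since every finite sequence of orders has positive probability.

In this notation, the argument of [2] asserts that $\rho=O(\sqrt{\eta_0})$ for rule (1) with large $\beta$. We call an admissible schedule *$\delta$-safe* if $\eta_0\le\delta$ and $\rho(\eta)\le\delta$.

## III. MAIN RESULTS

We work with the following conditions.

**(A1)** $N\ge2$, $g$ is real analytic, and the inputs span $\mathbb R^p$.

**(A2)** $\nabla^2E(0)$ is nonsingular.

**(A3)** At every nonzero stationary point $W$, we have $\nabla_if_j(W)\ne0$ for all $i,j$, and $\nabla^2E(W)\nabla f_j(W)\neq0$ for some $j$.

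Under (A1) and (A2), the sets $D$ and $\Omega$ are compact. Define

$$L=\max_{W\in\Omega}\lambda_{\max}\big(\nabla^2E(W)\big),\qquad B=\sup_n\eta_ne^{Lt_n},\qquad S=\sum_n\eta_n^2e^{Lt_n}.$$

Lemma 1 shows that $L>0$. The last condition is needed only for borderline statements.

**(A4)** At some $W^*\in\Omega$, the Hessian has an eigenvector with eigenvalue $L$ that is not orthogonal to all the vectors $\nabla f_j(W^*)$.

**Theorem 1.** Under (A1) and (A2), every schedule satisfies $\rho(\eta)\le C(B+S)$.

**Theorem 2.** Under (A1)–(A3), every admissible schedule satisfies

$$\rho(\eta)+\eta_0\ge c\min\{1,B\}.$$

If (A4) also holds, then

$$c\min\{1,B+S\}\le\rho(\eta)+\eta_0\le C(B+S).$$

**Corollary.** Assume (A1)–(A3) and use rule (1).

(i) If $\beta>L$, then $\rho\le C\eta_0\big(1+(\beta-L)^{-1}\big)$.

(ii) If $0<\beta<L$, then $\rho\ge c$ for all sufficiently small $\eta_0$. Under (A4), this also holds for $\beta=L$.

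**Theorem 3.** Assume (A1)–(A3). Let $\hat W\in\Omega$ be a minimizer whose Hessian has least eigenvalue $\mu>0$, and put $e_n=E(W_n)-E(\hat W)$. There are $\delta_1>0$ and a nonempty open set $U$ near $\hat W$ with the following properties.

(i) For every $\delta_1$-safe schedule, every $W_0\in U$ and all orders,

$$e_n\ge c\,(n+1)^{-2\mu/L}.$$

Moreover, $\mu\le2\lambda\|\Sigma\|$.

(ii) Let $(\varepsilon_n)_{n\ge1}$ be positive and nonincreasing. If

$$\sum_{n\ge1}n^{-2}\varepsilon_n^{-L/(2\mu)}<\infty, \tag{3}$$

then for every $\delta>0$ some decreasing $\delta$-safe schedule gives $e_n=O(\varepsilon_n)$ for all $W_0\in U$ and all orders. If (A4) holds and (3) fails, then no $\delta_1$-safe schedule gives $e_n=O(\varepsilon_n)$ for any $W_0\in U$ and any orders.

(iii) Rule (1) with $\beta=\mu/4$ and small $\eta_0$ gives $e_n=O(n^{-2})$ on $U$. So does the feedback rule $\eta_n=\theta\|\nabla E(W_n)\|$ with small $\theta>0$, and this rule is monotone on all of $D$.

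For instance, the rate $((\log n)^a/n)^{2\mu/L}$ is compatible with the guarantee for every $a>1$. Under (A4), it is incompatible for $a=1$. Part (iii) shows that the loss arises from demanding monotonicity of a schedule fixed in advance.

**Theorem 4.** Let $N\ge2$ and $J>2Np$, and let $g$ be analytic with $g'>0$. For each $\lambda>0$, Lebesgue-almost every training set satisfies (A1)–(A3). Almost every training set also satisfies (A4) whenever $L$ is attained at a point with linearly independent $w_1,\dots,w_N$.

**Example.** Take the logistic $g$, $N=2$, $p=1$, and two samples with targets $1$ and $1/2$. Then

$$E=h(w_1w_2)+\lambda\|W\|^2+\tfrac1{16},\qquad h=(\tfrac34-g)^2 .$$

For $\lambda<1/16$, the nonzero stationary points are $w_1=w_2=\pm\sqrt P$, where $P\in(0,\ln3)$ solves $h'(P)=-2\lambda$. Their Hessian eigenvalues are $4\lambda$ along $(1,-1)$ and $2Ph''(P)$ along $(1,1)$. The sample gradients are $\mp\frac14g'(P)(w_2,w_1)$, and the eigenvalues at the origin are $2\lambda\pm\frac18$. Hence (A1)–(A4) hold for small $\lambda$. As $\lambda\to0$ we have $L\to9\ln3/64$, so the best exponent under the guarantee is

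$$\frac{2\mu}L\sim\frac{512}{9\ln3}\,\lambda\approx52\lambda .$$

## IV. PROOFS

Write $a_n=\|\nabla E(W_n)\|$. If $0<\kappa\eta_n\le1$ for all $n$, then $e^{-\kappa t_n}-e^{-\kappa t_{n+1}}\ge\frac12\kappa\eta_ne^{-\kappa t_n}$. Therefore

$$\sum_n\eta_ne^{-\kappa t_n}\le2/\kappa. \tag{4}$$

Lemma 1 assumes (A1). The other lemmas assume (A1) and (A2).

**Lemma 1.** At a nonzero stationary point, the numbers $w_i^T\Sigma w_i$ are equal and positive. The Hessian there has a positive eigenvalue, and its least eigenvalue is at most $2\lambda\|\Sigma\|$.

**Proof.** Replace $(w_i,w_k)$ by $(e^sw_i,e^{-s}w_k)$. The products do not change, so along this curve

$$E=\text{const}+\tfrac\lambda2\big(e^{2s}w_i^T\Sigma w_i+e^{-2s}w_k^T\Sigma w_k\big).$$

The first derivative vanishes at $s=0$, which gives the first claim. The second derivative shows that the tangent vector has Rayleigh quotient

$$2\lambda\,\frac{w_i^T\Sigma w_i+w_k^T\Sigma w_k}{\|w_i\|^2+\|w_k\|^2}\in(0,2\lambda\|\Sigma\|].\qquad\square$$

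By (A2), fix $r_0>0$ such that $\|\nabla E(W)\|\ge c\|W\|$ for $\|W\|\le2r_0$.

**Lemma 2.** There are $\bar\eta,K>0$ such that, for $W_n\in D$ and $\eta_n\le\bar\eta$,

$$W_{n+1}=W_n-\eta_n\nabla E(W_n)+R_n,\qquad \|R_n\|\le C\eta_n^2\sum_j\|\nabla f_j(W_n)\|. \tag{5}$$

If in addition $a_n\ge K\eta_n$ or $\|W_n\|\le r_0$, then

$$E(W_{n+1})\le E(W_n)-\tfrac12\eta_na_n^2. \tag{6}$$

**Proof.** Let $\Gamma=\sum_j\|\nabla f_j(W_n)\|$, and let $K_0$ be a Lipschitz constant of all $\nabla f_j$ on a ball containing a neighborhood of $D$. The momentum terms of one cycle have total norm at most $\eta_n^2\Gamma$. For small $\bar\eta$, induction on $j$ gives $\|W^{nJ+j}-W_n\|\le2\eta_n\Gamma$. Hence $\|R_n\|\le(2JK_0+1)\eta_n^2\Gamma$.

If $a_n\ge K\eta_n$ with $K$ large, then $\|R_n\|\le\eta_na_n/4$. The same bound holds for $\|W_n\|\le r_0$ and small $\bar\eta$, because $\nabla f_j(0)=0$ implies $\Gamma\le C\|W_n\|\le Ca_n$. In both cases Taylor's formula gives

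$$E(W_{n+1})-E(W_n)\le-\tfrac34\eta_na_n^2+C\eta_n^2a_n^2,$$

and (6) follows. $\square$

**Lemma 3.** There are $\alpha\in(0,1]$ and $K_1>0$ such that, for $W_n\in D$, $\|W_n\|\ge r_0$ and small $\eta_n$,

$$a_{n+1}\ge e^{-L\eta_n}\big(a_n-K_1\eta_na_n^{1+\alpha}-K_1\eta_n^2\big). \tag{7}$$

**Proof.** We use Łojasiewicz's inequality [14]: on a compact set, the distance to the nonempty zero set of a real analytic function is at most a constant times a positive power of its absolute value. Applied to $\|\nabla E\|^2$, it places a stationary point within $Ca_n^\alpha$ of $W_n$.

Stationary points outside $D$ have positive distance from $D$, since $\bar E$ is not a critical value. So for small $a_n$ the nearby stationary point lies in $\Omega$. The Hessian is locally Lipschitz, and therefore

$$\lambda_{\max}(\nabla^2E(W_n))\le L+Ca_n^\alpha .$$

Enlarging $C$ covers the remaining values of $a_n$. By (5),

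$$\nabla E(W_{n+1})=\big(I-\eta_n\nabla^2E(W_n)\big)\nabla E(W_n)+O(\eta_n^2).$$

Thus $a_{n+1}\ge(1-L\eta_n-C\eta_na_n^\alpha)a_n-C\eta_n^2$, which implies (7). $\square$

The next lemma identifies the second-order drift of a cycle. Without momentum, such expansions are standard [7,8].

**Lemma 4.** Assume (A3), let $W^*\in\Omega$, and put $H=\nabla^2E(W^*)$. There are a fixed order and a vector $b$ with $Hb\ne0$ such that the following holds.

Run a cycle in this order from $W^*+x$ with rate $\eta$. Take its incoming increment from a cycle run in the same order from $W^*+x'$ with rate $\eta'$. If $\epsilon=\|x\|+\|x'\|+\eta+\eta'$ is small, no increment $\Delta w_i$ vanishes, and the displacement of the cycle is

$$-\eta\nabla E(W^*+x)+\eta^2\big(b+O(\epsilon)\big). \tag{8}$$

If $W^*$ is as in (A4), then $b$ can be chosen not orthogonal to the $L$-eigenspace of $H$.

**Proof.** Put $G_j=\nabla f_j(W^*)$, with blocks $G_{j,i}\neq0$, and $H_j=\nabla^2f_j(W^*)$. Consider the order $1,\dots,J$. Whatever the incoming increment, step $j$ has $\Delta w_i=-\eta(G_{j,i}+O(\epsilon))$. This is nonzero and has direction $-\operatorname{dir}G_{j,i}+O(\epsilon)$. The same holds in the preceding cycle. Expanding the gradients in (2) now gives (8) with

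$$b=\sum_{k<j}H_jG_k-\sum_j\big(\|G_{j,i}\|\operatorname{dir}G_{j-1,i}\big)_{i=1}^N,\qquad G_0:=G_J .$$

Move sample 1 to the end of the order, and call the new vector $\tilde b$. The second sum is unchanged. Since $\sum_jG_j=0$,

$$\tilde b-b=-H_1G_1-(H-H_1)G_1=-HG_1 .$$

Label the samples so that $HG_1\ne0$. Since $H$ is symmetric, $H^2G_1\ne0$, so $Hb$ and $H\tilde b$ are not both zero.

Under (A4), label them so that $G_1$ has a nonzero component in the $L$-eigenspace. Then so does one of $b,\tilde b$, and that vector is not annihilated by $H$. $\square$

**Lemma 5.** Let $\hat W,\mu$ be as in Theorem 3, and let $u$ be a unit eigenvector for $\mu$. For a sufficiently small fixed $r>0$, put

$$U=\{\hat W+x:\ \|x\|<r,\ |u\cdot x|>r/2\}.$$

If $\sum_n\eta_n^2e^{\mu t_n}\le r^2$, then for all $W_0\in U$ and all orders,

$$c\,e^{-2\mu t_n}\le e_n\le C\,e^{-2\mu t_n}. \tag{9}$$

**Proof.** The hypothesis gives $\eta_n\le r$. Put $y_n=e^{\mu t_n}(W_n-\hat W)$. As long as $\|y_n\|\le2r$, formula (5) gives

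$$\|y_{n+1}\|\le\|y_n\|+\omega_n,\qquad|u\cdot(y_{n+1}-y_n)|\le\omega_n,$$

where $\omega_n=C(r^2\eta_ne^{-\mu t_n}+\eta_n^2e^{\mu t_n})$ and $C$ is independent of $r$. By (4), $\sum\omega_n\le Cr^2\le r/4$. Induction yields $r/4\le\|y_n\|\le2r$ for all $n$. Since $e_n$ is comparable to $\|W_n-\hat W\|^2$, this proves (9). $\square$

**Proof of Theorem 1.** As in [2–6], we propagate a lower bound on the gradient. Put $\delta=2KB+4K_1S$. Since $\rho\le\max_D\|\nabla E\|$, we may assume that $\delta$ is below any fixed constant. In particular, all $\eta_n\le B$ are small. Define

$$\sigma_n=\delta-K_1\sum_{k<n}\big(\delta^{1+\alpha}\eta_ke^{-\alpha Lt_k}+\eta_k^2e^{Lt_k}\big).$$

By (4), $\delta/2\le\sigma_n\le\delta$.

Let $W_0\in D$ and $a_0\ge\delta$. We prove by induction that $W_n\in D$ and

$$\|W_n\|\le r_0\quad\text{or}\quad a_n\ge\sigma_ne^{-Lt_n}. \tag{10}$$

The second alternative implies $a_n\ge KBe^{-Lt_n}\ge K\eta_n$. So either alternative gives (6), and $W_{n+1}\in D$.

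If $\|W_n\|\le r_0$, then $\|W_{n+1}\|\le2r_0$. Hence either $\|W_{n+1}\|\le r_0$ or $a_{n+1}\ge cr_0\ge\delta$.

If $\|W_n\|>r_0$, use (7). For small $\eta_n$, its right side is increasing in $a_n$ on $[0,\max_D\|\nabla E\|]$. Substituting $\sigma_ne^{-Lt_n}$ for $a_n$ gives $a_{n+1}\ge\sigma_{n+1}e^{-Lt_{n+1}}$.

Thus (10) and (6) hold for all $n$ and all orders, so $\rho\le\delta$. $\square$

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and $\eta_0\le B$. For the lower bounds, choose $W^*\in\Omega$ attaining $L$, as in (A4) if that condition holds. Use the order and the vector $b$ of Lemma 4 in every cycle.

Write $b=\gamma u+b'$, where $u$ is a unit $L$-eigenvector of $H$, $\gamma\ge0$, and $b'$ is orthogonal to the $L$-eigenspace. Under (A4), $\gamma>0$. Let $L'\in[0,L)$ bound the other eigenvalues from above. Fix $v$ such that

$$Hv\cdot b>2\|Hv\|^2,\qquad u\cdot v\ne0. \tag{11}$$

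This is possible because the first condition is open and holds for small positive multiples of $Hb$.

Let $\delta=\min\{\delta_0,(B+\gamma S)/3\}$, with $\delta_0$ a small constant. It suffices to show $\rho+\eta_0\ge c\delta$, so we may assume $\eta_0<\delta$.

*Step 1: Choice of a cycle.* Define

$$A_m=\prod_{k<m}(1-L\eta_k)^{-1},\qquad T_m=\sum_{k<m}\eta_k^2A_{k+1}.$$

Let $n\ge1$ be the first index with $\eta_nA_n+\gamma T_n\ge\delta$. Before that index all rates are below $\delta$, so these quantities are well defined, with $e^{Lt_m}\le A_m$ and $A_{m+1}\le2A_m$. The index exists, since otherwise $B+\gamma S\le2\delta$. Minimality and admissibility give

$$\eta_kA_k<\delta\ \ (k<n),\qquad\eta_nA_n\le4\delta,\qquad\gamma T_n\le2\delta. \tag{12}$$

For real $s,t$ we have $\max\{|s-t|,|2s-t|\}\ge(|s|+|t|)/5$. Hence we can choose $\ell\in\{1,2\}$ with

$$\big|\ell\eta_nA_n(u\cdot v)-\gamma T_n\big|\ge c\delta. \tag{13}$$

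*Step 2: A run with $W_n=W^*+\ell\eta_nv$.* We use a finite version of the Lyapunov–Perron method. Put

$$M=8\|v\|+3+\frac{2\|b'\|}{L-L'},\qquad\mathcal K=\{(x_0,\dots,x_n):\|x_m\|\le M\delta/A_m\text{ for all }m\}.$$

Given $x\in\mathcal K$, run cycles $0,\dots,n-1$, resetting the weights to $W^*+x_m$ at the start of cycle $m$ and keeping the last increment of the previous cycle. Write the endpoint of cycle $m$ as

$$W^*+(I-\eta_mH)x_m+\eta_m^2b+h_m(x).$$

The functions $h_m$ are continuous because the increments produced never vanish. By (8) and (12),

$$\|h_m\|\le C\eta_m\delta^2/A_m^2\qquad(1\le m<n).$$

By (5), $\|h_0\|\le C\delta^2$. Since $L\eta_k/A_k=1/A_k-1/A_{k+1}$, we obtain

$$\sum_{k<n}A_{k+1}\|h_k\|\le C\delta^2. \tag{14}$$

Let $\Pi_{m,k}=\prod_{l=m}^{k-1}(I-\eta_lH)$, so that $\|\Pi_{m,k}^{-1}\|=A_k/A_m$. Define a continuous map $\Phi$ on $\mathcal K$ by

$$(\Phi x)_m=\Pi_{m,n}^{-1}\,\ell\eta_nv-\sum_{k=m}^{n-1}\Pi_{m,k+1}^{-1}\big(\eta_k^2b+h_k(x)\big). \tag{15}$$

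We estimate $A_m\|(\Phi x)_m\|$. By (12) and (14), the terms containing $v$, $\gamma u$ and $h_k$ contribute at most $8\|v\|\delta$, $2\delta$ and $C\delta^2\le\delta$, respectively. The term containing $b'$ contributes at most $\|b'\|$ times

$$\sum_{k=m}^{n-1}\eta_k^2A_{k+1}\prod_{l=m}^k\frac{1-L\eta_l}{1-L'\eta_l}\le2\delta\sum_{k=m}^{n-1}\eta_k\prod_{l=m}^k\big(1-(L-L')\eta_l\big)\le\frac{2\delta}{L-L'}.$$

So $\Phi$ maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. By (15), this point satisfies

$$x_{m+1}=(I-\eta_mH)x_m+\eta_m^2b+h_m(x),\qquad x_n=\ell\eta_nv .$$

The resets therefore change nothing, and $W_m=W^*+x_m$ is an actual run of (2). It starts in $D$, because $E(W^*)<\bar E$ and $\delta_0$ is small.

*Step 3: The initial gradient is not small.* By (14) and (15),

$$u\cdot x_0=\ell\eta_nA_n(u\cdot v)-\gamma T_n+O(\delta^2).$$

Also $u\cdot\nabla E(W_0)=L\,u\cdot x_0+O(\delta^2)$. With (13), this gives $a_0\ge c\delta$.

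*Step 4: Cycle $n$ raises the error.* We have $\nabla E(W_n)=\ell\eta_n(Hv+O(\delta))$. By (8),

$$W_{n+1}-W_n=\eta_n^2\big(b-\ell Hv+O(\delta)\big).$$

Taylor's formula and (11) yield, for small $\delta_0$,

$$E(W_{n+1})-E(W_n)=\ell\eta_n^3\big(Hv\cdot b-\ell\|Hv\|^2+O(\delta)\big)>0 .$$

Hence $\rho\ge a_0\ge c\delta$. $\square$

**Proof of the Corollary.** We may assume $\eta_0\le1$. Rule (1) gives $\eta_n=\eta_0/(1+n\beta\eta_0)$ and

$$0\le t_n-\beta^{-1}\log(1+n\beta\eta_0)\le\eta_0 .$$

Thus $e^{Lt_n}$ is comparable to $(1+n\beta\eta_0)^{L/\beta}$. For $\beta>L$, we get $B\le C\eta_0$ and $S\le C(\eta_0^2+\eta_0/(\beta-L))$. For $\beta<L$, we get $B=\infty$. For $\beta=L$, we get $S=\infty$. Now apply Theorems 1 and 2. $\square$

**Proof of Theorem 3.** Take $r$ and $U$ from Lemma 5. By Theorem 2, a $\delta_1$-safe schedule with small $\delta_1$ has $B\le C\delta_1$. Under (A4) it also has $S\le C\delta_1$.

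If $\mu<L$, then (4) gives $\sum\eta_n^2e^{\mu t_n}\le2B/(L-\mu)$. If $\mu=L$, the Hessian at $\hat W$ is $LI$, so (A3) implies (A4), and the same sum equals $S$. In either case, (9) holds for every $\delta_1$-safe schedule once $\delta_1$ is small.

(i) We have $e^{Lt_{n+1}}-e^{Lt_n}\le2L\eta_ne^{Lt_n}\le2LB$. Hence $e^{Lt_n}\le1+2LBn$, and (9) gives the lower bound. The bound on $\mu$ is in Lemma 1.

(ii) We use Hardy's inequality and its dual [15]: the maps

$$(z_k)\mapsto\Big(\frac1n\sum_{k\le n}z_k\Big)_n,\qquad(z_k)\mapsto\Big(\sum_{k\ge n}\frac{z_k}k\Big)_n$$

are bounded on $\ell^2$.

Assume (A4), take a $\delta_1$-safe schedule, and put $y_n=e^{Lt_n/2}$. Then $\sum(y_{n+1}-y_n)^2\le L^2S<\infty$, so $\sum y_n^2/n^2<\infty$. If $e_n=O(\varepsilon_n)$ for some run from $U$, then (9) gives $\varepsilon_n^{-L/(2\mu)}=O(y_n^2)$. This implies (3).

Conversely, assume (3). Put $Y_n=\varepsilon_n^{-L/(4\mu)}$ and $d_n=\sum_{k>n}Y_k/k^2$ for $n\ge0$. The sequence $d$ is decreasing, and it lies in $\ell^2$ by the dual inequality. For $\theta>0$, define

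$$y_n=1+\theta\sum_{m<n}d_m,\qquad\eta_n=\frac2L\log\frac{y_{n+1}}{y_n}.$$

This schedule is decreasing, with $e^{Lt_n}=y_n^2$ and $\eta_n\le2\theta d_n/(Ly_n)$. Consequently

$$S\le\frac{4\theta^2\|d\|_2^2}{L^2},\qquad B\le\frac2L\big(\theta d_0+\theta^2\|d\|_2^2\big).$$

By Theorem 1, it is $\min\{\delta,\delta_1\}$-safe for small $\theta$. Since $Y$ is nondecreasing, $y_n\ge\theta nd_{n-1}\ge\theta Y_n$. Now (9) gives $e_n=O(\varepsilon_n)$.

(iii) Put $x_n=W_n-\hat W$. For $\|x_n\|\le r$ and small $\eta_n$, formula (5) gives

$$\|x_{n+1}\|\le(1-\mu\eta_n/2)\|x_n\|+C\eta_n^2 .$$

Both rules therefore preserve this ball when $\eta_0$ or $\theta$ is small.

For rule (1) with $\beta=\mu/4$, the ratio $q_n=\|x_n\|/\eta_n$ satisfies $q_{n+1}\le(1-\mu\eta_n/4)q_n+C\eta_n$. It is bounded, so $e_n=O(n^{-2})$.

For the feedback rule with small $\theta\le1/K$, inequality (6) holds throughout $D$. Near $\hat W$ it gives $e_{n+1}\le e_n-c\theta e_n^{3/2}$. Thus $e_n^{-1/2}$ grows at least linearly, and again $e_n=O(n^{-2})$. $\square$

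**Proof of Theorem 4.** Almost every set of inputs spans $\mathbb R^p$, so (A1) holds. For $N\ge3$, the Hessian at the origin is block diagonal with blocks $\lambda\Sigma$. For $N=2$, its determinant is a polynomial in the targets that is nonzero when all targets equal $g(0)$. This gives (A2).

For the rest we count dimensions, in the spirit of Sontag [16], using the basic properties of semialgebraic sets [17]. For $z=(\xi,s)$ in $Z=\mathbb R^{p-1}\times\{-1\}\times\mathbb R$, put

$$\phi_i(W,z)=s\prod_{k\ne i}(w_k\cdot\xi)+\lambda\,w_i\cdot\xi,\qquad G(W,z)=\big(\phi_i(W,z)\,\xi\big)_{i=1}^N .$$

Then $\nabla f_j(W)=G(W,z_j)$, where

$$z_j=\big(\xi^j,(g(P_j)-o^j)g'(P_j)\big),\qquad P_j=\prod_iw_i\cdot\xi^j .$$

Since $g'>0$, passing from $W$ and the training set to $(W,z_1,\dots,z_J)$ is a diffeomorphism. So a semialgebraic set of dimension less than $Jp$ in the new variables involves only a null set of training sets. We call such a set *negligible*.

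Let $\mathcal X$ be the semialgebraic set on which $W\ne0$, the inputs span, and $\sum_jG(W,z_j)=0$. Put $V(W)=\operatorname{span}\{G(W,z):z\in Z\}$. Let $\mathcal W_q$ consist of those $W$ that occur in $\mathcal X$ and have $\dim V(W)=q$.

*Step 1: $\dim\mathcal W_q\le q$.* Otherwise $\mathcal W_q$ contains a smooth manifold whose tangent spaces meet $V(W)^\perp$ nontrivially. On an open part of it, this intersection has constant dimension. So there is a nonconstant smooth curve $W(t)$ in $\mathcal W_q$ with $\dot W\cdot G(W,z)=0$ for all $z$.

Compare the coefficients of $s$ and use homogeneity in $\xi$. It follows that the polynomials $\prod_i(w_i(t)\cdot\xi)$ and $\sum_i(w_i(t)\cdot\xi)^2$ do not depend on $t$. All $w_i(0)$ are nonzero by Lemma 1. Unique factorization and continuity give $w_i(t)=c_i(t)w_i(0)$, with $c_i>0$ and $\prod_ic_i=1$.

Now sum the second polynomial over the inputs of a training set from $\mathcal X$ for which $W(0)$ is stationary. Lemma 1 gives $\sum_ic_i^2=N$. Equality in the arithmetic–geometric mean inequality forces every $c_i$ to be 1, a contradiction.

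*Step 2: Two spanning properties.* Let $W$ occur in $\mathcal X$, and let $v\in V(W)$ be a unit vector. The polynomial $z\mapsto v\cdot G(W,z)$ is not identically zero, and its values at some $J$ points sum to zero. It is therefore nonconstant, so its zero set and its critical set have dimension at most $p-1$.

The pairs $(W,v)$ form a set of dimension at most $2Np-1$. Consider the points of $\mathcal X$ at which, for some such $v$, at least $J-1$ of the $z_k$ lie in this zero set or critical set. They form a set of dimension at most

$$2Np-1+Jp-(J-1)<Jp .$$

Discard this negligible set. At every remaining point:

(a) the sample gradients span $V(W)$;

(b) for each $j$, the derivative of $\sum_kG(W,z_k)$ in the variables $(z_k)_{k\ne j}$ maps onto $V(W)$.

*Step 3: Condition (A3).* Fix $i,j$ and $W\in\mathcal W_q$. The polynomial $\phi_i(W,\cdot)$ is nonzero, so $\phi_i(W,z_j)=0$ leaves at most $p-1$ dimensions for $z_j$. By (b), stationarity leaves at most $(J-1)p-q$ dimensions for the other $z_k$. By Step 1, the remaining points with $\nabla_if_j(W)=0$ form a set of dimension at most

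$$q+(p-1)+(J-1)p-q=Jp-1 .$$

This set is negligible.

Next, partition $\mathcal X$ into finitely many smooth manifolds, and apply Sard's theorem to their maps to the space of training sets. For almost every training set, each infinitesimal change of the data lifts to a tangent vector at every corresponding point of $\mathcal X$. Differentiating $\nabla E=0$ and using (b), we find that $V(W)$ lies in the range of $\nabla^2E(W)$. A symmetric matrix is injective on its range, so $\nabla^2E(W)\nabla f_j(W)\ne0$. This proves (A3).

*Step 4: Condition (A4).* Suppose the $w_i$ are linearly independent and $v\perp V(W)$. Then, identically in $\xi$,

$$\sum_i(v_i\cdot\xi)\prod_{k\ne i}(w_k\cdot\xi)=0,\qquad\sum_i(v_i\cdot\xi)(w_i\cdot\xi)=0 .$$

Restricting the first identity to $w_i\cdot\xi=0$ gives $v_i=c_iw_i$. The second identity then gives $c_i=0$ for all $i$. So $V(W)=\mathbb R^{Np}$, and by (a) no eigenvector is orthogonal to all the sample gradients. $\square$

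## V. CONCLUSION

Under (A1)–(A3), the monotonicity theorem of [2] extends to every $\beta>L$. It then needs only an initial gradient of order $\eta_0$, and no assumption that the weights stay bounded. It cannot be extended to any $\beta<L$. No other admissible schedule with a small first rate and a small threshold improves the local convergence exponent beyond $2\mu/L$. The rescaling symmetry of the product unit makes this exponent at most $4\lambda\|\Sigma\|/L$.

These lower bounds concern guarantees of the type given in [2], which cover all orders and all initial weights with a sufficiently large gradient. They do not estimate how likely a randomly initialized run is to raise its error. They also do not apply to learning rates chosen during training, which by Theorem 3(iii) can be monotone and still reach $O(n^{-2})$.
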